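# A SHORT PROOF OF SCREENING CONSISTENCY FOR PROFILED FORWARD REGRESSION IN ULTRAHIGH DIMENSIONAL PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the screening consistency theorem of Liang, Wang and Tsai (2012) for profiled forward regression (PFR). The setting has a local smoother, Lipschitz conditional means, sub-exponential profiled variables with bounded covariance eigenvalues, $d$ predictors with $\log d\le n^{3/10}$, and polynomial restrictions on the sparsity and the smallest signal. The proof has two parts: an entrywise bound on one Gram matrix, and a deterministic contraction of the excess residual sum of squares. Hoeffding's inequality is the only concentration result quoted. The argument does not use normality of the error, and it shows that $O(d_0\log n)$ steps suffice when $d_0$ predictors are relevant.

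*Key words and phrases:* Forward regression, Gram matrix, partially linear model, screening consistency, truncation.

## 1. Introduction

Consider the partially linear model

$$Y=X^\top\beta+g(U)+\varepsilon, \tag{1.1}$$

in which $X\in\mathbb R^d$, $U\in[0,1]$, the function $g$ is unknown, and $\beta$ is sparse. When $d$ far exceeds the sample size $n$, a first task is to find a small set of predictors that contains every relevant one.

For linear models, Fan and Lv (2008) did this by marginal screening and Wang (2009) by forward regression. Liang, Wang and Tsai (2012), henceforth LWT, treated (1.1) by smoothing out $U$ and then running forward regression. Their main result, Theorem 2, concerns coefficient vectors with $O(n^{\xi_0})$ nonzero entries, each of order at least $n^{-\xi_{\min}}$. Under conditions recalled in Section 3.1, it says that this PFR algorithm finds all relevant predictors within $Kn^{\xi_0+4\xi_{\min}}$ steps, for an explicit $K$. The proof combines a uniform bound on the smoothing error, a sparse eigenvalue lemma adapted from Wang (2009), a three-term decomposition of the gain at each step, and a bound on chi-squared variables over all small submodels.

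Later work has lowered the step count in related settings. Cheng et al. (2018) obtained the order $n^{\xi_0+2\xi_{\min}}$ for linear models with sub-Gaussian errors. The closest work we know is Li, Jia and Song (2026), who obtained that order for a version of PFR that allows measurement error. They use an entrywise Gram matrix bound, a sparse eigenvalue theorem, and a further bound on the score vector. They assume conditionally sub-Gaussian variables and a particular leave-one-out kernel smoother, so their theorem does not contain that of LWT.

We prove the theorem of LWT in full by a shorter route, based on two observations. First, clipping the profiled variables at a multiple of $\log n$ changes each data column by only $O_p(n^{-1/5})$ in empirical norm. Unbounded tails can therefore be absorbed into the smoothing error, and what remains is bounded. Second, while a relevant predictor is missing, the fitted coefficient vector stays away from $\beta$. A crude entrywise bound on the joint Gram matrix of the response and the predictors then controls the excess residual sum of squares up to constant factors. No separate analysis of the noise, of projection matrices, or of submodels is needed.

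The individual devices are not new. Bounding the empirical risk through the joint Gram matrix is the approach of Greenshtein and Ritov (2004); see also Kuchibhotla et al. (2018). Truncation with separate control of the overshoot is classical; see, for example, Adamczak (2008). The contraction is the least squares case of the argument of Shalev-Shwartz, Srebro and Zhang (2010), and is closely related to Das and Kempe (2011). Our contribution is to combine them so that they prove the LWT theorem under its original hypotheses.

Section 2 describes the algorithm, Section 3 states the conditions and results, and Section 4 concludes. The Appendix contains the proofs.

## 2. Profiled Forward Regression

### 2.1. Model and notations

We observe $n$ independent copies of $(X,U,Y)$, whose law may depend on $n$. Put $\mathcal M_T=\{j:\beta_j\ne0\}$, $d_0=|\mathcal M_T|\ge1$, and $\beta_{\min}=\min_{j\in\mathcal M_T}|\beta_j|$. It is convenient to regard the response as a zeroth variable, so $X_j$ denotes the $j$th predictor for $1\le j\le d$, and $X_0=Y$. A blackboard letter, such as $\mathbb X_j\in\mathbb R^n$, collects the $n$ sample copies of the corresponding variable.

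We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. On $\mathbb R^n$ we also use $\langle a,a'\rangle_n=n^{-1}a^\top a'$ and $\|a\|_n=n^{-1/2}\|a\|$. As in LWT, $[t]$ is $t$ rounded up to an integer.

### 2.2. Profiled responses and predictors

For $0\le j\le d$, let $G_j(u)=E(X_j\mid U=u)$ and $V_j=X_j-G_j(U)$. Let $\Sigma$ be the covariance matrix of $(V_1,\dots,V_d)^\top$. If $E(\varepsilon\mid X,U)=0$, then (1.1) gives

$$V_0=\sum_{j=1}^d\beta_jV_j+\varepsilon. \tag{2.1}$$

The profiled columns are estimated by $\widehat{\mathbb X}_j=(I_n-S)\mathbb X_j$. Here $S=(s_{ik})$ is an $n\times n$ smoothing matrix that depends only on $U_1,\dots,U_n$ and whose rows sum to one. The local linear smoother used by LWT is of this form. Write $\widehat{\mathbb Y}=\widehat{\mathbb X}_0$ and $\widehat{\mathbb X}=(\widehat{\mathbb X}_1,\dots,\widehat{\mathbb X}_d)$, and define

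$$\widehat L(b)=\|\widehat{\mathbb Y}-\widehat{\mathbb X}b\|_n^2,\qquad b\in\mathbb R^d.$$

### 2.3. The PFR algorithm

For $\mathcal M\subset\{1,\dots,d\}$, let $\mathrm{RSS}(\mathcal M)$ be the minimum of $n\widehat L(b)$ over vectors $b$ supported on $\mathcal M$. PFR starts from $\mathcal M^{(0)}=\emptyset$. It obtains $\mathcal M^{(k+1)}$ by adding to $\mathcal M^{(k)}$ an index $j\notin\mathcal M^{(k)}$ that minimizes $\mathrm{RSS}(\mathcal M^{(k)}\cup\{j\})$. Ties are broken arbitrarily, and the path stays at the full model if it reaches it.

## 3. Theoretical Properties

### 3.1. The technical conditions

All constants below are independent of $n$. They are positive, except that $\xi_0$ and $\xi_{\min}$ may be zero.

**(A1)** (*Error*) $E(\varepsilon\mid X,U)=0$.

**(A2)** (*Eigenvalues*) $2\tau_{\min}<\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)<\tau_{\max}/2$.

**(A3)** (*Signal*) $\|\beta\|\le C_\beta$ and $\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$.

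**(A4)** (*Dimensions*) $\log d\le n^{3/10}$, $d_0\le\nu n^{\xi_0}$, and $\xi_0+2\xi_{\min}<1/5$.

**(A5)** (*Smoothness*) $G_0,\dots,G_d$ have a common Lipschitz constant.

**(A6)** (*Weights*)

- (i) $\max_k\sum_i|s_{ik}|=O_p(1)$;
- (ii) $\max_{i,k}|s_{ik}|=O_p(n^{-4/5})$;
- (iii) $\max_i\sum_k|s_{ik}|\,|U_i-U_k|=O_p(n^{-1/5}\log n)$.

**(A7)** (*Tails*) $\max_{0\le j\le d}E\exp(\theta|V_j|)\le B$ for some constants $\theta$ and $B$.

These conditions follow from (C1)–(C7) of LWT. We read the latter as they are used in the appendix of that paper: the bounds are uniform in $n$, and the weights $\omega_{nk}(U_i)=s_{ik}$ sum to one over $k$ and are bounded in absolute value.

In LWT the error is centered normal and independent of $(X,U)$, which gives (A1). Conditions (C2), (C3) and (C5) are (A2), (A3) and (A5), with $\xi_{\min}>0$. Condition (C4) contains the first two parts of (A4) and requires $\xi+6\xi_0+12\xi_{\min}<1$ for some $\xi>0$, so that $\xi_0+2\xi_{\min}<1/6$. The first clause of (C7) gives (A7).

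Finally, (C6) consists of almost sure versions of (i) and (ii), together with

$$\max_i\sum_k|s_{ik}|\,I(|U_i-U_k|>c_n)=O(c_n),\qquad c_n=n^{-2/5}\log n.$$

Splitting the sum in (iii) at distance $c_n$ bounds it by $nc_n\max_{i,k}|s_{ik}|+O(c_n)=O(n^{-1/5}\log n)$. Thus (A6) holds as well.

**Remark.** This remark is not used in the proofs, but it explains why we weaken (C6). If $U$ has a bounded density, only $O_p(nc_n)$ observations lie within $c_n$ of $U_1$. Under (C6), the first row of $S$ would then sum to $O_p(n^{1/5}c_n)=o_p(1)$ instead of one. So (C6) excludes such $U$.

Condition (A6) does not. Let the density be bounded away from zero and infinity on $[0,1]$, and let $S$ be the local linear smoother with bandwidth $h=n^{-1/5}$. Take a bounded kernel $\mathcal K\ge0$ that vanishes outside $[-1,1]$ and is bounded away from zero on $[-1/2,1/2]$. Cut $[0,1]$ into $[10/h]$ equal cells. By Chebyshev's inequality, with probability tending to one every cell count lies between two fixed positive multiples of $nh$. Within $h/2$ of each $U_i$ there are two whole cells separated by a third. Hence the matrices $(nh)^{-1}\sum_k\mathcal K(z_{ik})(1,z_{ik})^\top(1,z_{ik})$, with $z_{ik}=(U_k-U_i)/h$, have eigenvalues bounded away from zero. It follows that $|s_{ik}|\le C(nh)^{-1}I(|U_i-U_k|\le h)$ for a constant $C$, which gives (A6).

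### 3.2. The profiled consistency

The data enter our analysis only through

$$\delta_n=\max_{0\le j,l\le d}\Big|\langle\widehat{\mathbb X}_j,\widehat{\mathbb X}_l\rangle_n-E(V_jV_l)\Big|.$$

The response is included in this maximum.

**Theorem 1.** *If $\log d\le n^{3/10}$ and* (A5)–(A7) *hold, then $\delta_n=O_p(n^{-1/5}\log^2n)$.*

We make no attempt to optimize this rate. Screening will require only that $d_0\delta_n\log n$ be small compared with $\beta_{\min}^2$.

### 3.3. Screening consistency

Let $\kappa=\tau_{\max}/\tau_{\min}$, which exceeds 4 by (A2), and put

$$m_n=\Big[4\kappa d_0\log\big(\kappa\|\beta\|^2/\beta_{\min}^2\big)\Big].$$

Under (A3), $m_n=O(d_0\log n)$.

**Theorem 2.** *Under* (A1)–(A7), *as $n\to\infty$,*

$$P\big(\mathcal M_T\subset\mathcal M^{(m_n)}\big)\to1. \tag{3.1}$$

*If also $\xi_{\min}>0$, then for every constant $K>0$,*

$$P\Big(\mathcal M_T\subset\mathcal M^{([Kn^{\xi_0+4\xi_{\min}}])}\Big)\to1. \tag{3.2}$$

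Conditions (C1)–(C7) imply (A1)–(A7) with $\xi_{\min}>0$. Therefore (3.2), with $K=6\tau_{\max}\tau_{\min}^{-2}C_\beta^2\nu_\beta^{-4}\nu$, is Theorem 2 of LWT. When $\xi_0=\xi_{\min}=0$, the sequence $m_n$ is bounded, so (3.1) also covers their comment that finitely many steps then suffice.

## 4. Conclusion

Under (A1)–(A7), screening consistency of PFR reduces to one entrywise estimate and one deterministic recursion. We have not reproved the sup-norm smoothing bound in Theorem 1 of LWT, which this route does not need, and we have not studied the choice of a model by BIC.

For orthogonal matching pursuit, the finer analyses of Zhang (2011) and Somani et al. (2018) give step counts proportional to the sparsity under restricted eigenvalue conditions. Similar arguments may remove the logarithm from $m_n$, at the price of a longer proof.

## Appendix

### Appendix A. Technical Lemmas

The first lemma is the only result we quote.

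**Lemma A.1** (Hoeffding (1963)). *Let $Z_1,\dots,Z_n$ be independent with mean zero and $|Z_k|\le a_k$ for constants $a_k$. Then, for $x>0$,*

$$P\Big\{\Big|\sum_kZ_k\Big|>x\Big(\sum_ka_k^2\Big)^{1/2}\Big\}\le2e^{-x^2/2}.$$

**Lemma A.2.** *Assume* (A7) *and put $t_n=\theta^{-1}\log n$. Each $V_j$ can be written as $W_j+R_j$, where $W_j$ and $R_j$ are functions of $(V_j,U)$ and*

$$|W_j|\le2t_n,\qquad E(W_j\mid U)=0,\qquad E\exp(\theta|R_j|/2)\le1+B/n.$$

**Proof.** Let $\bar V_j$ be $V_j$ clipped to $[-t_n,t_n]$, and let $\Delta_j=V_j-\bar V_j$. Take

$$W_j=\bar V_j-E(\bar V_j\mid U),\qquad R_j=\Delta_j-E(\Delta_j\mid U).$$

These add up to $V_j$ because $E(V_j\mid U)=0$, and the claims about $W_j$ are immediate. Convexity, the conditional Jensen inequality, and $|\Delta_j|=\max(|V_j|-t_n,0)$ give

$$Ee^{\theta|R_j|/2}\le\tfrac12Ee^{\theta|\Delta_j|}+\tfrac12Ee^{\theta E(|\Delta_j|\mid U)}\le Ee^{\theta|\Delta_j|}\le1+e^{-\theta t_n}Ee^{\theta|V_j|}\le1+B/n.\qquad\square$$

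### Appendix B. Proofs of the Theorems

**Proof of Theorem 1.** Given $U_1,\dots,U_n$, the matrix $S$ is fixed and the entries of $\mathbb W_j$ are independent with mean zero. Apply Lemma A.1 with $x=n^{1/5}$, conditionally to each entry of $S\mathbb W_j$ and unconditionally to the centered sample copies of $W_jW_l$. Outside an event of probability at most $2(d+1)(n+d+1)\exp(-n^{2/5}/2)\to0$, we have for all $i,j,l$ that

$$|(S\mathbb W_j)_i|^2\le4t_n^2n^{2/5}\sum_ks_{ik}^2,\qquad\big|\langle\mathbb W_j,\mathbb W_l\rangle_n-E(W_jW_l)\big|\le8t_n^2n^{-3/10}. \tag{B.1}$$

Let $\mathbb G_j$ have entries $G_j(U_i)$. Since $\mathbb X_j=\mathbb G_j+\mathbb W_j+\mathbb R_j$,

$$\widehat{\mathbb X}_j-\mathbb W_j=(I_n-S)\mathbb G_j-S\mathbb W_j+(I_n-S)\mathbb R_j.$$

Each term on the right has $\|\cdot\|_n$-norm $O_p(n^{-1/5}\log n)$, uniformly in $j$, for the following reasons.

- The $i$th entry of the first term is $\sum_ks_{ik}\{G_j(U_i)-G_j(U_k)\}$, so (A5) and (A6.iii) apply.

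- By (A6.i) and (A6.ii), $\sum_{i,k}s_{ik}^2=O_p(n^{1/5})$. Thus (B.1) gives $\max_j\|S\mathbb W_j\|_n^2=O_p(t_n^2n^{-2/5})$.

- By Lemma A.2 and independence, $E\exp(\theta\|\mathbb R_j\|_1/2)\le(1+B/n)^n\le e^B$. Markov's inequality yields
$$P\Big(\max_j\|\mathbb R_j\|_1>4n^{3/10}/\theta\Big)\le(d+1)\exp(B-2n^{3/10})\to0.$$
Since $\|a\|\le\|a\|_1$, condition (A6.i) gives, uniformly in $j$,
$$\|(I_n-S)\mathbb R_j\|_n\le n^{-1/2}\Big(1+\max_k\sum_i|s_{ik}|\Big)\|\mathbb R_j\|_1=O_p(n^{-1/5}).$$

Now take two vectors of norm at most $2t_n$ in any inner product space. Moving each by at most $\eta$ changes their inner product by at most $\eta(4t_n+\eta)$. In $\mathbb R^n$ this shows that

$$\max_{j,l}\big|\langle\widehat{\mathbb X}_j,\widehat{\mathbb X}_l\rangle_n-\langle\mathbb W_j,\mathbb W_l\rangle_n\big|=O_p(n^{-1/5}\log^2n).$$

Lemma A.2 and $e^x\ge1+x^2/2$ for $x\ge0$ give $ER_j^2\le8B/(\theta^2n)$. So in $L_2(P)$ the same fact shows that

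$$\max_{j,l}|E(V_jV_l)-E(W_jW_l)|=O(n^{-1/2}\log n).$$

Adding these two bounds to the second bound in (B.1) proves the theorem. $\square$

**Proof of Theorem 2.** Write $m=m_n$, and note that $m\ge d_0$. By Theorem 1, (A3) and (A4),

$$m\delta_n/\beta_{\min}^2=O_p\big(n^{\xi_0+2\xi_{\min}-1/5}\log^3n\big)=o_p(1).$$

Hence, with probability tending to one,

$$2m(1+2C_\beta)^2\delta_n\le\tau_{\min}\beta_{\min}^2. \tag{B.2}$$

The rest of the argument is deterministic. Assume (B.2), and suppose that $\mathcal M_T\not\subset\mathcal M^{(m)}$. For $0\le k\le m$, let $b_k$ minimize $\widehat L$ over vectors supported on $\mathcal M^{(k)}$, and put

$$e_k=\beta-b_k,\qquad D_k=\widehat L(b_k)-\widehat L(\beta).$$

Each $\mathcal M^{(k)}$ misses a relevant index, so $\|e_k\|\ge\beta_{\min}$.

*Step 1: $D_k$ is comparable to $\|e_k\|^2$.* Let $L(b)=E(V_0-\sum_{j\ge1}b_jV_j)^2$. By (2.1) and (A1), $L(b_k)-L(\beta)=e_k^\top\Sigma e_k$. Expanding the squares gives

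$$|\widehat L(b)-L(b)|\le\delta_n(1+\|b\|_1)^2\qquad\text{for every }b.$$

Both $b=\beta$ and $b=b_k$ have at most $m$ nonzero entries and norm at most $C_\beta+\|e_k\|$. Since $\beta_{\min}\le\|e_k\|$ and $\beta_{\min}\le C_\beta$, both satisfy

$$1+\|b\|_1\le\sqrt m\,(1+C_\beta+\|e_k\|)\le\sqrt m\,(1+2C_\beta)\|e_k\|/\beta_{\min}.$$

Thus (B.2) gives $|D_k-e_k^\top\Sigma e_k|\le\tau_{\min}\|e_k\|^2$, and (A2) yields

$$\tau_{\min}\|e_k\|^2\le D_k\le\tau_{\max}\|e_k\|^2. \tag{B.3}$$

Also, (B.2) implies $\delta_n\le\tau_{\min}$, so $\|\widehat{\mathbb X}_j\|_n^2\le\tau_{\max}$ for $1\le j\le d$.

*Step 2: $D_k$ contracts.* Fix $k<m$, and let $r=\widehat{\mathbb Y}-\widehat{\mathbb X}b_k$ and $\rho_j=\langle r,\widehat{\mathbb X}_j\rangle_n$. The normal equations give $\rho_j=0$ for $j\in\mathcal M^{(k)}$. For any other $j$, the next PFR fit is at least as good as the one obtained by adding $\rho_j/\tau_{\max}$ to the $j$th coordinate of $b_k$. Therefore

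$$\widehat L(b_{k+1})\le\big\|r-(\rho_j/\tau_{\max})\widehat{\mathbb X}_j\big\|_n^2\le\widehat L(b_k)-\rho_j^2/\tau_{\max},$$

that is, $\rho_j^2\le\tau_{\max}(D_k-D_{k+1})$.

Next, $\widehat L(\beta)=\|r-\widehat{\mathbb X}e_k\|_n^2$, and $e_k$ vanishes outside $\mathcal M_T\cup\mathcal M^{(k)}$. By the Cauchy–Schwarz inequality,

$$D_k\le2\langle r,\widehat{\mathbb X}e_k\rangle_n=2\sum_{j\in\mathcal M_T\setminus\mathcal M^{(k)}}(e_k)_j\,\rho_j\le2\|e_k\|\big\{d_0\tau_{\max}(D_k-D_{k+1})\big\}^{1/2}.$$

By (B.3), $D_k>0$ and $\|e_k\|^2\le D_k/\tau_{\min}$. Squaring and dividing by $D_k$ gives

$$D_{k+1}\le\Big(1-\frac1{4\kappa d_0}\Big)D_k. \tag{B.4}$$

Since $e_0=\beta$, it follows from (B.3), (B.4) and the definition of $m$ that

$$\tau_{\min}\beta_{\min}^2\le D_m<\tau_{\max}\|\beta\|^2\exp\{-m/(4\kappa d_0)\}\le\tau_{\min}\beta_{\min}^2.$$

This contradiction proves (3.1).

If $\xi_{\min}>0$, then $m_n=O(n^{\xi_0}\log n)$ and $\xi_0+4\xi_{\min}<2/5$ give $m_n\le[Kn^{\xi_0+4\xi_{\min}}]\le n$ for all large $n$. The models on the path are nested, so (3.2) follows. $\square$
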